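# Step Climbs and the Approximability of Flight Planning in Time-Dependent Wind

Claude

*Autonomous unpublished manuscript*

## Abstract

Flight planners minimize fuel with label-setting algorithms, which are not exact when the wind changes over time. We determine what a polynomial algorithm can guarantee instead, for acyclic airway networks, constant airspeed, FIFO travel times, and monotone Lipschitz aircraft performance. The answer depends on the vertical profile.

Suppose first that climbs have no weight limits. If postponing a climb never saves fuel and the final descent may start anywhere, the best step-climb trajectory can be matched within $1+\varepsilon$ in fully polynomial time. For arbitrary profiles and separable aircraft, such as those of Breguet type, the approximation threshold is exactly $(1+\beta\rho)/(\beta+\rho)$ unless P = NP. Here $\beta$ bounds the variation of an arc's travel time and $\rho$ the spread of the cruise fuel flows. With weight limits, and measured against trajectories that clear them by a small margin, the thresholds for separable aircraft become $\beta$ and $\infty$, respectively. One algorithm attains all the finite thresholds up to $\varepsilon$.

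**2012 ACM Subject Classification** Mathematics of computing → Graph algorithms; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** flight planning, time-dependent shortest paths, step climb, hardness of approximation

## 1 Introduction

In the Flight Planning Problem (FPP), an aircraft of known weight leaves an airport at a known time and has to reach its destination on as little fuel as possible. It moves along the segments of an airway network, on discrete flight levels. The weather assigns to each segment an *air distance*, which depends on the time of entry. The aircraft performance turns air distance into fuel and may forbid a climb while the aircraft is too heavy. Efficient flights are typically *step climbs*: they never lose altitude before the final descent.

On a single flight level, minimizing fuel amounts to minimizing time, which is polynomial if travel times have the FIFO property [3, 11]. With several levels, the cheapest way to a node need not be the earliest. Knudsen, Chiarandini, and Larsen observed that label setting can then fail, though it rarely does on their data [8], and they developed A\* variants [9]. Blanco, Borndörfer, and Maristany de las Casas [4] obtained a faster A\* algorithm from a potential that prices an idealized step climb. They also gave an NP-hardness argument that rests on weight limits and uses no wind. They remark that the effect of wind found in [8] says nothing about complexity.

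Minimum-cost paths in time-dependent networks are known to be NP-hard even with FIFO travel times [1, 2]. The closest positive result is the approximation scheme of [10] for dynamic multiobjective shortest paths. It needs a FIFO condition on the costs, which fails here (Section 3.1). We know of no earlier tight approximation bound for the FPP in time-dependent wind.

In [4], the step-climb shape serves to speed up a heuristic. We ask whether it also changes the complexity of the problem. It does, and the table gives the best factors attainable in polynomial time, up to $\varepsilon$ and unless P = NP.

| | against step climbs | against all trajectories |
|---|---|---|
| no weight limits | $1$ | $\dfrac{1+\beta\rho}{\beta+\rho}$ |
| weight limits | $\beta$ | $\infty$ |

All entries refer to acyclic networks and Assumption 1. The left column also needs Assumption 2. The upper left entry allows general weight-dependent performance, while the others are for separable aircraft (Definition 6). In the second row, the comparison is with trajectories that clear the limits by a margin. The computed trajectory always obeys the limits exactly.

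The upper right entry equals $1+(\beta-1)(\rho-1)/(\beta+\rho)$, so the unavoidable loss is a product of a weather term and an aircraft term. For $\beta=\rho=1.2$ it is 1.7%. With the same parameters, Dijkstra's algorithm can lose almost 20%, and keeping all Pareto-optimal pairs of time and fuel can lose 9%.

Section 2 introduces the *shadow cost* of a trajectory and shows that it is NP-hard to beat, for every profile. Section 3 gives an algorithm that attains the shadow cost, and then evaluates it. Section 4 derives the table.

## 2 The Flight Planning Problem

We use the model of [4]. The network $G=(V,A)$ has $n$ nodes, each a waypoint on a flight level, and $m$ cruise, climb, and descent arcs. A segment need not be available on every level. Both airports lie on the lowest level. We assume that $G$ is acyclic, as is commonly arranged once the airports are fixed [5].

The airspeed is normalized to 1, so air distance equals travel time. Arc $a$ has a piecewise linear air distance $d_a(t)\in[\ell_a,u_a]$ with rational data and $\ell_a>0$. The aircraft supplies a *performance function* $f_a(w,d)$ and a *weight limit* $\theta_a(d)$, both defined for $d\ge\ell_a$. The arc can be entered with weight $w$ at time $t$ if $w\le\theta_a(d_a(t))$. The new state is then
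$$\big(f_a(w,d_a(t)),\; t+d_a(t)\big).$$
Cruise arcs have $\theta_a\equiv\infty$. If all arcs do, we say that there are *no limits*.

We regard the aircraft as fixed and count an evaluation of its functions as one step. We disregard fuel exhaustion, that is, we require the following for all weights that occur.

▶ **Assumption 1.** *There are aircraft constants $0<\gamma\le\Gamma$ such that, for every arc $a$:*

- i) *$t+d_a(t)$ is nondecreasing (FIFO),*
- ii) *$f_a(w,d)$ and $w-f_a(w,d)$ are nondecreasing in $w$,*
- iii) *$f_a$ is nonincreasing and $\Gamma$-Lipschitz in $d$, and $\theta_a$ is either identically $\infty$ or nondecreasing and $\Gamma$-Lipschitz,*
- iv) *$\gamma d\le w-f_a(w,d)\le\Gamma d$.*

Part i) concerns travel times only, not fuel. Part ii) says that a heavier aircraft burns at least as much but stays at least as heavy. In particular, $f_a$ is 1-Lipschitz in $w$.

▶ **Definition 1.** *A* trajectory *is a path $P=(a_1,\dots,a_k)$ from the departure to the destination airport, flown without waiting from a given state $(w^0,t^0)$. It is* feasible *if it obeys all limits. The FPP asks for a feasible trajectory of minimum fuel consumption $c(P)$.*

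Let $z^*=(z_1^*,\dots,z_k^*)$ be the air distances that $P$ encounters. We write $f_i,\theta_i,\ell_i,u_i$ for the data of $a_i$. These data, together with $z^*$ and $w^0$, form the *profile* of $P$.

We can evaluate the same path under any air distances $z\in\prod_i[\ell_i,u_i]$ by setting
$$w_0(z)=w^0,\qquad w_i(z)=f_i(w_{i-1}(z),z_i),\qquad c(z)=w^0-w_k(z).$$
For $\eta\ge0$, let $c_\eta(z)=c(z)$ if $w_{i-1}(z)+\eta\le\theta_i(z_i)$ for all $i$, and let $c_\eta(z)=\infty$ otherwise. Write $z\preceq z'$ if $z_1+\dots+z_i\le z'_1+\dots+z'_i$ for all $i$.

▶ **Definition 2.** *A vector $z\in\prod_i[\ell_i,u_i]$ is an* early shadow *of $P$ if $z\preceq z^*$, and a* late shadow *if $z^*\preceq z$. The* shadow cost *of $P$ is*
$$S_\eta(P)=\min\Big\{\sup_{z\preceq z^*}c_\eta(z),\ \sup_{z^*\preceq z}c_\eta(z)\Big\}.$$

An aircraft that follows the path slightly ahead of schedule may meet quite different winds, but by FIFO it can never fall behind schedule. The early shadows describe what may happen to it. The late shadows do the same for an aircraft behind schedule.

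The shadow cost depends only on the profile. Our first theorem shows that, after adding an arbitrarily short initial cruise, any profile can be hidden in a network where its shadow cost is hard to beat. Encoding numbers in path lengths is standard in this area [4, 12]. The additional step is to steer every aircraft that is off schedule along a worst shadow, without violating FIFO.

▶ **Theorem 3.** *Fix an aircraft satisfying Assumption 1 and a rational profile with $c_0(z^*)<\infty$ and shadow cost $S_0$. Fix numbers $M<S_0$ and $\xi>0$. From a Subset Sum instance one can construct, in polynomial time, an FPP instance satisfying Assumption 1 such that:*

- i) *If the answer is yes, some feasible trajectory consists of a cruise that burns at most $\xi$, followed by the profile flown with air distances $z^*$. It costs at most $c(z^*)+\xi$.*
- ii) *If the answer is no, every feasible trajectory costs more than $M$.*

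**Proof.** Choose shadows $z^-\preceq z^*\preceq z^+$ with $c_0(z^\pm)>M$. This inequality means that a limit is strictly exceeded or that $c(z^\pm)>M$. It therefore survives small changes of the air distances and of the initial weight. The shadows form two rational polytopes, so we can take $z^\pm$ rational. After decreasing $\xi$, the inequality holds for every initial weight in $[w^0-\xi,w^0]$.

Fix rationals $\kappa,\sigma\in(0,1)$ and $0<\zeta\le\xi/(6\Gamma)$. Let the Subset Sum instance have positive integers $q_1,\dots,q_p$ with sum $Q$ and a target $q\le Q$. Let $N\ge p$ be the least integer with $(1+\sigma)^N\ge Q/\sigma$. It is polynomial in the input size. Put $\lambda=\zeta/N$. The network consists of three parts in series, the first two on the lowest level.

*Selection.* For $j=1,\dots,p$ there are two alternative paths, with constant air distances $\lambda$ and $\lambda(1+q_j/Q)$. The *scheduled time* at the end of this part is $t^0+\lambda(p+q/Q)$. An aircraft's deviation $\Delta$ from the schedule is zero if it has selected a solution. Otherwise $|\Delta|\ge\lambda/Q$.

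*Amplification.* Next come $2N$ arcs, each scheduled to take time $\lambda$. When entered with deviation $\Delta$, such an arc has air distance
$$\lambda+\max\{-\kappa\lambda,\min\{\sigma\Delta,\kappa\lambda\}\}.$$
This function is FIFO. It preserves the sign of $\Delta$ and adds $\min\{\sigma|\Delta|,\kappa\lambda\}$ to $|\Delta|$. By the choice of $N$, a nonzero deviation has size at least $\kappa\lambda/\sigma$ after $N$ arcs. It then grows by $\kappa\lambda$ per arc and ends with size at least $E:=\kappa\zeta$.

The first two parts have total air distance at most $2p\lambda+4N\lambda\le6\zeta$. They burn at most $\xi$.

*Profile.* Let $T_0$ be the scheduled time at the end of the amplification. For $i=0,\dots,k$ put
$$T_i=T_0+\sum_{j\le i}z^*_j,\qquad T_i^\pm=T_0\pm E+\sum_{j\le i}z_j^\pm .$$
Since $z^\pm$ are shadows,
$$T_i^-+E\le T_i\le T_i^+-E. \tag{1}$$
Append the arcs $a_1,\dots,a_k$. Let $d_{a_i}$ interpolate linearly between the points $(T^-_{i-1},z_i^-)$, $(T_{i-1},z_i^*)$, and $(T^+_{i-1},z_i^+)$, and let it be constant outside them. The arrival times at these breakpoints are $T_i^-<T_i<T_i^+$, so the arc is FIFO.

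An aircraft on schedule encounters $z^*$. It starts the profile with weight at most $w^0$, so by Assumption 1 ii) it obeys the limits and burns at most $c(z^*)$ there. Any other aircraft starts the profile no later than $T_0^-$ or no earlier than $T_0^+$. By induction on $i$, it encounters exactly $z^-$ or exactly $z^+$. Hence it violates a limit or burns more than $M$. ◀

## 3 An Algorithm based on Shadows

### 3.1 The state of the art

Dijkstra's algorithm, which the A\* algorithm of [4] is designed to reproduce, keeps the heaviest label at each node. A biobjective search as in [10] discards a label only if another is both no later and no lighter. Both rules lose a constant factor, even on step climbs without limits.

To see this, consider the following *two-level aircraft*, which we use again in Section 4. Over an air distance $d$, a cruise burns $\rho d$ on the lower level and $d$ on the upper level, where $\rho>1$. For $d\ge2$, a climb arc burns $d+2\rho$ and a descent arc burns $d-1$. Climb and descent arcs have constant air distance 2 unless stated otherwise.

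Let two paths lead to an upper node $v$. Path $X$ climbs and then cruises for time $\rho L$. Path $Y$ cruises for time $L'$ and then climbs. From $v$, one cruise arc with air distance in $[D,\beta D]$ and a descent lead to the destination.

If $L'=L+1$ and $L$ is large, then $Y$ is earlier but more expensive, and Dijkstra's algorithm keeps $X$. Let the last cruise take time $D$ for $Y$ and $\beta D$ for $X$. As $D\to\infty$, the ratio to the optimum tends to $\beta$.

If $L'=L-1$, then $Y$ is earlier and cheaper, and the biobjective search discards $X$. Let the last cruise take time $\beta D$ for $Y$ and $D$ for $X$, where $(\beta-1)D=(\rho-1)L$. Then $Y$ still arrives first, so FIFO holds. As $L\to\infty$, the ratio tends to
$$\frac{\rho L+\beta D}{\rho L+D}=1+\frac{(\beta-1)(\rho-1)}{\beta\rho-1}.$$

### 3.2 Basic framework

We compare only labels that are close in both weight and time, and keep the earliest and the latest of them. Trimming a state space goes back to Ibarra and Kim [6], and keeping both extremes of a cell is used for Subset Sum in [7].

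The usual analysis shows that some label stays close to an optimal one. That argument is not available here, because the wind can amplify a time difference exponentially. We show instead that some label stays close to a shadow.

**Algorithm 1** Trimmed search.

**Require:** a fuel bound $B$ and a tolerance $0<\eta\le B$.

1. Put $\delta=\eta/(2n)$. Divide the plane of states $(w,t)$ into cells of size $\delta\times\delta/\Gamma$.
2. Give the departure node the label $(w^0,t^0)$.
3. For each node, in topological order:
   - Discard its labels with $w^0-w>B+\eta$.
   - In each cell, retain only one earliest and one latest label.
   - Propagate each retained label along every outgoing arc that it can enter.
4. Return the trajectory of a heaviest label at the destination, if there is one.

Labels are never rounded, so any returned trajectory is feasible.

▶ **Theorem 4.** *Under Assumption 1, Algorithm 1 performs $O\big(\frac{\Gamma}{\gamma}mn^2(B/\eta)^2\big)$ propagations. For every trajectory $P$ with $S_\eta(P)\le B$, it returns a feasible trajectory of cost at most $S_\eta(P)+\eta$.*

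**Proof.** A retained label has burned at most $2B$, so it has flown for time at most $2B/\gamma$. Each node thus has $O(\Gamma B^2/(\gamma\delta^2))$ occupied cells. This gives the first claim.

Let $t_i^*=t^0+z_1^*+\dots+z_i^*$. Suppose first that the early shadows attain the minimum in Definition 2. We construct retained labels $(x_i,t_i)$ at the nodes of $P$, together with an early shadow $z$. Start with $(x_0,t_0)=(w^0,t^0)$, $w_0=w^0$, $s_0=t^0$, and $r_0=0$. In step $i$, put
$$e_i=d_{a_i}(t_{i-1}),\qquad z_i=\min\{e_i,\ t_i^*-s_{i-1}\},$$
$$s_i=s_{i-1}+z_i,\qquad r_i=r_{i-1}+|e_i-z_i|,\qquad w_i=f_i(w_{i-1},z_i).$$
Thus the shadow copies the air distance $e_i$ met by the label, unless this would put it behind schedule. We maintain four invariants, which are clear for $i=0$:

- (a) $t_i\le t_i^*$ and $s_i\le t_i^*$,
- (b) $t_i\ge s_i+r_i-i\delta/\Gamma$,
- (c) $\Gamma r_i\le i\delta$,
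- (d) $|x_i-w_i|\le i\delta+\Gamma r_i$.

Assume they hold for $i-1$. By (a), $t_i^*-s_{i-1}\ge z_i^*$. Hence $\min\{e_i,z_i^*\}\le z_i\le e_i$, and so $z_i\in[\ell_i,u_i]$. Also $s_i\le t_i^*$ by construction. Therefore $(z_1,\dots,z_i,z^*_{i+1},\dots,z^*_k)$ is an early shadow. Its value $c_\eta$ is at most $B$, which gives
$$w_{i-1}+\eta\le\theta_i(z_i)\qquad\text{and}\qquad w^0-w_i\le B. \tag{2}$$
Invariant (b), and invariant (a) combined with FIFO, give
$$s_i+r_i-(i-1)\delta/\Gamma\ \le\ t_{i-1}+e_i\ \le\ t_i^*. \tag{3}$$
If $z_i\ne e_i$, then $s_i=t_i^*$, and (3) yields $\Gamma r_i\le(i-1)\delta$. Otherwise $r_i=r_{i-1}$. This proves (c). Using (d), we obtain
$$|x_{i-1}-w_{i-1}|+\Gamma|e_i-z_i|\ \le\ (i-1)\delta+\Gamma r_i\ \le\ \eta. \tag{4}$$

By (2), (4), and the Lipschitz property of $\theta_i$, we have $x_{i-1}\le\theta_i(e_i)$. So the algorithm generates the label $(f_i(x_{i-1},e_i),\,t_{i-1}+e_i)$. Its weight differs from $w_i$ by at most the left side of (4). By (2), it passes the fuel bound.

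Let $(x_i,t_i)$ be the earliest label retained in its cell. Moving to this label changes the weight by at most $\delta$, which proves (d). It decreases the time by an amount in $[0,\delta/\Gamma]$, so (3) proves (a) and (b).

At the destination, (c) and (d) give
$$w^0-x_k\le c(z)+2k\delta\le S_\eta(P)+\eta.$$

If the late shadows attain the minimum, use the latest label of each cell and $z_i=\max\{e_i,t_i^*-s_{i-1}\}$. The inequalities in (a) are reversed, and (b) becomes $t_i\le s_i-r_i+i\delta/\Gamma$. Now $e_i\le z_i\le\max\{e_i,z_i^*\}$, and (3) becomes
$$t_i^*\le t_{i-1}+e_i\le s_i-r_i+(i-1)\delta/\Gamma.$$
The rest of the argument is the same. ◀

### 3.3 Calculation of the shadow cost

A trajectory is a *step climb* if it consists of cruise and climb arcs followed by one final descent arc. For these trajectories we use the following property of the aircraft.

▶ **Assumption 2.** *If $a,b$ are consecutive arcs of a step climb, then for all $d\ge\ell_a$, $d'\ge\ell_b$, and $s\ge0$,*
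$$f_b\big(f_a(w,d+s),d'\big)\le f_b\big(f_a(w,d),d'+s\big).$$

Arc $a$ ends with a cruise phase, and the assumption moves a piece of that phase to $b$. If $b$ is a cruise arc, nothing changes. If $b$ is a climb arc, it says that postponing the climb saves no fuel. This is the principle by which the idealized profiles in [4, Section 3.3] climb as early as possible.

For the final descent, the assumption holds with equality if the aircraft cruises until it must descend to reach the airport. This is the practice, although [4] simplifies it by starting the descent at a waypoint. We return to that variant after Theorem 8.

▶ **Proposition 5.** *Let Assumptions 1 and 2 hold, and let $P$ be a step climb. If $z\preceq z'$, then $w_i(z)\ge w_i(z')$ for all $i$. In particular, $S_\eta(P)=c(P)$ if there are no limits.*

**Proof.** Put $s_i=\sum_{j\le i}(z'_j-z_j)\ge0$. We claim that
$$w_i(z')\le f_i(w_{i-1}(z),z_i+s_i).$$
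For $i=1$ this is an equality. If it holds for $i$, then monotonicity in the weight and Assumption 2 give
$$w_{i+1}(z')\le f_{i+1}\big(f_i(w_{i-1}(z),z_i+s_i),z'_{i+1}\big)\le f_{i+1}\big(w_i(z),z'_{i+1}+s_i\big).$$
Since $z'_{i+1}+s_i=z_{i+1}+s_{i+1}$, the claim follows. As $f_i$ is nonincreasing in the distance, $w_i(z')\le w_i(z)$.

Consequently, no early shadow costs more than $z^*$, which is itself both an early and a late shadow. ◀

In words, an aircraft that is ahead of schedule may lose its lead to a later headwind. On a step climb, it gives the time back where time is no more expensive than where it was gained. For other profiles, the loss can be computed for the following aircraft.

▶ **Definition 6.** *An aircraft is* separable *with* spread $\rho$ *if, on every trajectory $P$,*
$$c(z)=\Psi(y(z)),\qquad y(z)=b(P)+\sum_i g_iz_i .$$
*Here $\Psi$ is strictly increasing and concave with $\Psi(0)=0$, the rate $g_i\in[1,\rho]$ depends only on $a_i$, and $b(P)\ge0$ does not depend on $z$.*

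The rate $g_i$ belongs to the cruise phase of the arc, and $b(P)$ is the net surcharge for all climbs and descents. The extreme fuel flows during these maneuvers therefore do not enter $\rho$.

Constant fuel flows, as in the two-level aircraft, give $\Psi(y)=y$. Fuel flows proportional to the weight, as in Breguet's range equation, give $\Psi(y)=w^0(1-e^{-ry})$ for some $r>0$. In all cases, concavity implies
$$\Psi(\alpha y)\le\alpha\Psi(y)\qquad\text{for }\alpha\ge1. \tag{5}$$

▶ **Proposition 7.** *For a separable aircraft without limits, $S_\eta(P)=\Psi(y(z^*)+\Lambda)$, where*
$$\Lambda=\min_{\mu_1\ge\dots\ge\mu_k\ge0}\ \sum_{i=1}^k\Big[(g_i-\mu_i)^+(u_i-z_i^*)+(\mu_i-g_i)^+(z_i^*-\ell_i)\Big].$$
*If $u_i\le\beta\ell_i$ for all $i$, then $S_\eta(P)\le R\,c(P)$, where $R:=\dfrac{1+\beta\rho}{\beta+\rho}$.*

**Proof.** The late shadow $(u_1,\dots,u_k)$ maximizes $c$ over all vectors, so the early shadows attain the minimum in Definition 2. We must therefore maximize $\sum_i g_i(z_i-z_i^*)$ over the early shadows. This is a feasible and bounded linear program.

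Dualize its $j$-th prefix constraint with a multiplier $\nu_j\ge0$, and put $\mu_i=\sum_{j\ge i}\nu_j$. The Lagrangian is $\sum_i(g_i-\mu_i)(z_i-z_i^*)$. Its maximum over $\prod_i[\ell_i,u_i]$ is the displayed sum, and strong duality proves the formula.

For the bound, set every $\mu_i$ to $\mu=\rho(\beta+1)/(\beta+\rho)$, which lies in $[1,\rho]$. We have $u_i-z_i^*\le(\beta-1)z_i^*$ and $z_i^*-\ell_i\le(1-1/\beta)z_i^*$. Since $1\le g_i\le\rho$, the $i$-th summand is at most $g_iz_i^*$ times
$$\max\Big\{\Big(1-\frac\mu\rho\Big)(\beta-1),\ (\mu-1)\Big(1-\frac1\beta\Big)\Big\}.$$
Both entries equal $(\beta-1)(\rho-1)/(\beta+\rho)=R-1$. Hence $\Lambda\le(R-1)y(z^*)$, and (5) completes the proof. ◀

The number $\Lambda$ is a weighted distance from the sequence of rates to the nearest nonincreasing sequence. If $\ell_i<z_i^*<u_i$ for all $i$, it vanishes exactly when $g_1\ge\dots\ge g_k$. For such profiles, Theorem 3 turns even a single step to a less efficient level into a constant hardness gap.

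## 4 Approximation Thresholds

Fix rationals $\beta,\rho>1$, and consider instances that satisfy Assumption 1 and have $u_a\le\beta\ell_a$ on all arcs. Note that $\beta$ measures only the change of the wind over time. A steady wind of any strength does not contribute to it.

A trajectory $P$ has *margin* $\varepsilon$ if $w_{i-1}(z^*)+\varepsilon c(P)\le\theta_i(\ell_i)$ for all $i$. That is, it clears each limit by an $\varepsilon$-fraction of its trip fuel, even at the shortest air distance of that arc.

### 4.1 Upper bounds

▶ **Theorem 8.** *Let $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, one can compute a feasible trajectory whose cost is at most*

- i) *$(1+\varepsilon)c(P)$ for every step climb $P$, if there are no limits and Assumption 2 holds,*
- ii) *$(R+\varepsilon)c(P)$ for every trajectory $P$, if there are no limits and the aircraft is separable with spread $\rho$,*
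- iii) *$(\beta+\varepsilon)c(P)$ for every step climb $P$ with margin $\varepsilon$, if the aircraft is separable and Assumption 2 holds,*

*provided that such a $P$ exists. Part i) needs no bound on $u_a/\ell_a$.*

**Proof.** Let $\alpha$ be $1$, $R$, or $\beta$, respectively. We claim that $S_\eta(P)\le\alpha c(P)$ whenever $\eta\le\varepsilon c(P)$. For i) and ii), this is Propositions 5 and 7.

For iii), let $z$ be a late shadow. By Proposition 5 and the margin,
$$w_{i-1}(z)+\eta\le w_{i-1}(z^*)+\eta\le\theta_i(\ell_i)\le\theta_i(z_i).$$
Moreover $y(z)\le\beta y(z^*)$. By (5), $c_\eta(z)\le\beta c(P)$, which proves the claim.

Every trajectory costs between $\gamma\min_a\ell_a$ and $\Gamma\sum_au_a$. Starting at the lower bound, double a number $C$ until it passes the upper bound. For each of these polynomially many values, run Algorithm 1 with $\eta=\varepsilon C$ and $B=2\alpha C$, and keep the best result. For a fixed aircraft and fixed $\alpha$, each run takes $O(mn^2/\varepsilon^2)$ propagations. In one run $C\le c(P)<2C$, and Theorem 4 gives cost at most $(\alpha+\varepsilon)c(P)$. ◀

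The search is not restricted to step climbs. Under the hypotheses of i), it is a fully polynomial approximation scheme on all instances in which some optimal trajectory is a step climb.

If the final descent must start at a waypoint, Assumption 2 may fail for the last arc. Proposition 5 still applies to the first $k-1$ arcs. By Assumption 1, part i) then holds with the additional error $\Gamma(u_k-\ell_k)$ from that one arc. (Run the algorithm with $c(P)$ replaced by this larger bound and $\varepsilon$ divided by $1+\Gamma\beta/\gamma$.)

### 4.2 Lower bounds

▶ **Theorem 9.** *For every constant $\alpha\ge1$ in the stated range, it is NP-hard to find a feasible trajectory of cost at most $\alpha c(P)$*

- i) *for every trajectory $P$, if $\alpha<R$ and there are no limits,*
- ii) *for every step climb $P$ with margin $\varepsilon$, if $\alpha<\beta$,*
- iii) *for every trajectory $P$ with margin $\varepsilon$, if $\alpha<\infty$.*

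*Here $\varepsilon>0$ is a suitable constant depending on $\alpha,\beta,\rho$. The statements hold for a separable two-level aircraft of spread $\rho$ satisfying Assumptions 1 and 2, even if all slopes of the functions $d_a$ lie in $[-\sigma,\sigma]$ for an arbitrary fixed $\sigma>0$.*

**Proof.** We use the two-level aircraft of Section 3.1. It satisfies Assumption 1 with $\gamma=1/2$ and $\Gamma=\rho+1$. It satisfies Assumption 2 because its rates never increase along a step climb. In ii) and iii), climbs have the limit $\theta(d)=\theta^0+2d$ for a constant $\theta^0$ chosen below.

It suffices to give a profile that satisfies its limits strictly and has $S_0>\alpha c(z^*)$. Indeed, choose $M<S_0$ and $\xi>0$ with $\alpha(c(z^*)+\xi)\le M$. Apply Theorem 3 with $\kappa=(\beta-1)/(\beta+1)$, so that the amplifying arcs have $u_a=\beta\ell_a$. The initial cruise only makes the aircraft lighter, and the climb arcs have constant air distance. So the trajectory in a yes-instance has a fixed positive margin. An algorithm with factor $\alpha$ then finds a trajectory of cost at most $M$ exactly on the yes-instances.

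*Case i).* The profile is a climb, an upper cruise, a descent, and a lower cruise. Both cruises have range $[L,\beta L]$, and $z^*$ assigns them $(\beta L,L)$. The assignment $(L,\beta L)$ is an early shadow, and $(\beta L,\beta L)$ is a more expensive late shadow. Hence
$$c(z^*)=(\beta+\rho)L+O(1),\qquad S_0\ge(1+\beta\rho)L+O(1).$$
Take $L$ large.

*Case ii).* The profile is a lower cruise with range $[1,\beta]$, a climb, an upper cruise with range $[L,\beta L]$, and the final descent. Let $z^*$ assign $(\beta,L)$ to the cruises. Choose $\theta^0$ so that the climb is possible exactly when the first cruise has air distance at least $(1+\beta)/2$.

The early shadow $(1,L)$ is then infeasible. The late shadow $(\beta,\beta L)$ costs $\beta L+O(1)$, whereas $c(z^*)=L+O(1)$. Take $L$ large. The initial cruise added by Theorem 3 keeps the trajectory a step climb.

*Case iii).* The profile is a climb arc of constant air distance $D$, an upper cruise, a descent, a lower cruise, a second climb, and a descent. Both cruises have range $[1,\beta]$. Let $z^*$ assign them $(1,\beta)$, so that together they burn $1+\beta\rho$.

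In the early shadow $(1,1)$ the cruises burn $1+\rho$. In the late shadow $(\beta,1)$ they burn $\beta+\rho$. Both amounts are less than $1+\beta\rho$. Choose $\theta^0$ so that the second climb is possible exactly when the cruises burn at least the mean of $\beta+\rho$ and $1+\beta\rho$. Both shadows are now infeasible, so $S_0=\infty$.

Compared with the second climb, the first has a limit that is higher by $2D-4$ and a weight that is higher by only $D+O(1)$. It is therefore strictly feasible for large $D$.

*Slopes.* We may assume that $\sigma<1$ is rational. The amplifying arcs have slopes in $[0,\sigma]$. By (1), the slopes on $a_i$ have absolute value at most $(u_i-\ell_i)/E$. Once $z^\pm$ and $E$ are fixed, cut each cruise arc of the profile into equal pieces, dividing $\ell_i,u_i,z_i^*,z_i^\pm$ equally among them. This preserves the costs, the weights at the climbs, and the relations $z^-\preceq z^*\preceq z^+$. A constant number of pieces brings all slopes into $[-\sigma,\sigma]$. ◀

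Part i) shows that wind alone makes the FPP hard to approximate, with two flight levels, continuous FIFO travel times, and no weight limits. This settles the point left undecided by the remark in [4].

## 5 Conclusion

On acyclic networks under Assumption 1, the fuel that a polynomial algorithm can guarantee against a trajectory is its shadow cost, up to an arbitrarily small error and a margin at the weight limits. Without limits and under Assumption 2, the shadow cost of a step climb is its true cost. The shape that yields the A\* potentials of [4] thus also yields an approximation scheme. For separable aircraft, we determined exactly how much is lost through intermediate descents, through weight limits, and through both.

These are worst-case results. The hard instances amplify small time differences over many segments, and real forecasts may be much milder. We have not tested Algorithm 1 computationally. It remains to be seen whether coarse cells, combined with pruning by the potentials of [4], improve on label setting at an acceptable running time.

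## References

1. R. K. Ahuja, J. B. Orlin, S. Pallottino, and M. G. Scutellà. Dynamic shortest paths minimizing travel times and costs. *Networks*, 41(4):197–205, 2003.
2. G. V. Batz and P. Sanders. Time-dependent route planning with generalized objective functions. In *ESA 2012*.
3. M. Blanco, R. Borndörfer, N. D. Hoàng, A. Kaier, A. Schienle, T. Schlechte, and S. Schlobach. Solving time dependent shortest path problems on airway networks using super-optimal wind. In *ATMOS 2016*. doi:10.4230/OASIcs.ATMOS.2016.12.
4. M. Blanco, R. Borndörfer, and P. Maristany de las Casas. An A\* algorithm for flight planning based on idealized vertical profiles. In *ATMOS 2022*. doi:10.4230/OASIcs.ATMOS.2022.1.
5. R. Euler, P. Maristany de las Casas, and R. Borndörfer. Logic-constrained shortest paths for flight planning. arXiv:2412.13235, 2024.
6. O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.
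7. H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66(2):349–370, 2003.
8. A. N. Knudsen, M. Chiarandini, and K. S. Larsen. Vertical optimization of resource dependent flight paths. In *ECAI 2016*, pages 639–645.
9. A. N. Knudsen, M. Chiarandini, and K. S. Larsen. Heuristic variants of A\* search for 3D flight planning. In *CPAIOR 2018*, pages 361–376.
10. P. Maristany de las Casas, R. Borndörfer, L. Kraus, and A. Sedeño-Noda. An FPTAS for dynamic multiobjective shortest path problems. *Algorithms*, 14(2):43, 2021.
11. A. Orda and R. Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *Journal of the ACM*, 37(3):607–625, 1990.
12. T. Zeitz. NP-hardness of shortest path problems in networks with non-FIFO time-dependent travel times. *Information Processing Letters*, 179:106287, 2023.
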